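# Limits of Error Bounds via Piecewise Smooth Residual Functions for Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we study how far the fractional error bounds for quadratic complementarity problems can be improved when the residual function itself may be redesigned. A problem in $n$ variables with a positive tensor is constructed for which no piecewise smooth residual function gives an exponent $1/L$ with $L<2^{n/2-1}$. Conversely, if the solution set has dimension at most one near a solution, then some piecewise polynomial residual function gives $L=O(n^{3/2}3^{n/2})$ there. This improves to $L=O(\sqrt n\,2^{n/2})$ if the natural residual gives a Lipschitz error bound at all other nearby solutions, as it does in our example. For polynomial complementarity problems of degree $d$, with $n\ge2$ fixed and solution sets of dimension at most one, the worst case of the best $L$ is $\Theta(d^{n/2})$, the square root of the Bézout number.

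**Keywords** error bound, quadratic complementarity problem, residual function, piecewise polynomial

**Mathematics Subject Classification (2020)** 90C33; 14P10

## 1 Introduction

A quadratic complementarity problem (QCP) is a complementarity problem whose mapping is given by a third order tensor, a matrix and a vector [2]. Such problems model three person games [3], and they are the first nonlinear case of polynomial complementarity problems (PCPs). An error bound estimates the distance to the solution set by a power $\rho^{1/L}$ of a residual function $\rho$ [4]. We call $L$ the *order* of the bound.

Hu, Wang and Huang [1], building on Li, Mordukhovich and Pham [5], obtained explicit orders for two residual functions of a QCP in $n$ variables. For the natural residual and an $R_0$ tensor, their order is $\min\{3\cdot6^{5n-1},2\cdot9^{3n-1}\}$. For the violation measure it is $4\cdot9^{3n}$, and rewriting the constraints brings it down to about $6^{3n}$ for sparse or low rank tensors. Pham and Nguyen [6] strengthened the first result and extended it to PCPs. Basu and Mohammad-Nezhad [7] gave orders for polynomial systems that do not depend on the number of constraints.

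The standard evidence that exponential orders are necessary is the system
$$x_2=x_1^d,\quad\dots,\quad x_n=x_{n-1}^d,\quad x_n^d=0,$$
whose violation measure needs order $d^n$ [7, 8]. But this system describes a single point, and the equivalent system $x=0$ has order one. The example therefore leaves open a question suggested by the rewriting technique of [1]: can a better description of the solution set, or a better residual function, remove the exponential? The closest result known to us concerns complex varieties, where a variety of degree $D$ has equations of order at most $D$ [8].

We show that the exponential cannot be removed by any piecewise smooth residual function. For solution sets of dimension at most one, we also show that its base can be lowered, and that for fixed $n$ the correct order is $d^{n/2}$.

Section 2 contains the definitions and some semialgebraic facts. The lower bounds are proved in Section 3; for QCPs the bound is $2^{n/2-1}$. In Section 4, new residual functions are built for solution sets of dimension at most one. The construction is set up in Section 4.1. In Section 4.2, the lower bound for QCPs is matched within a factor $O(\sqrt n)$, provided the natural residual has order one at all other nearby solutions. Sections 4.3 and 4.4 drop this proviso, at the price of replacing $d$ by $2d-1$ and of a further factor polynomial in $n$. Open questions are listed in Section 5.

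## 2 Preliminaries

Let $n,d\ge2$, and let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial mapping of degree at most $d$. The solution set of the PCP and its natural residual are
$$S:=\{x: x\ge0,\ F(x)\ge0,\ x^{\mathsf T}F(x)=0\},\qquad r(x):=\|\min\{x,F(x)\}\|_1 .$$
A QCP has $F(x)=\mathcal Ax^2+Bx+\mathbf c$, where $(\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k$. We write $[a]_+:=\max\{a,0\}$, and $\mathbf e$ for the vector of ones. The letters $c,C$ denote positive constants.

**Definition 2.1** A *residual function* at $\bar x\in S$ is a continuous function $\rho\ge0$ on a neighborhood $U$ of $\bar x$ whose zero set is $S\cap U$. It is *piecewise polynomial* if there are finitely many polynomials $f_1,\dots,f_\ell$ with $\rho(x)\in\{f_1(x),\dots,f_\ell(x)\}$ for all $x\in U$. *Piecewise $C^k$* and *piecewise smooth* functions are defined likewise, with $f_j\in C^k(U)$ and $f_j\in C^\infty(U)$. The function $\rho$ *has order $L$* at $\bar x$ if, for some $\kappa>0$,
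$$\operatorname{dist}(x,S)\le\kappa\,\rho(x)^{1/L}\quad\text{for all $x$ near }\bar x .$$

Some restriction on $\rho$ is needed, since the distance itself has order one. Up to the choice of norm, the piecewise smooth class contains both residual functions of [1]. It also contains the violation measure of every finite system of smooth equations and inequalities in $x$ that describes $S$, whatever their number and degrees. It is closed under sums, products, minima and maxima.

Two conditions on a solution $\bar x$ will be used.

- **(A)** The set $S$ has dimension at most one near $\bar x$.
- **(B)** Condition (A) holds, and $r$ has order one at every solution $x\ne\bar x$ near $\bar x$.

We freely use semialgebraic choice and dimension theory [14], as well as the following standard facts.

**Lemma 2.1**

(i) *Under (A), the set $S$ is, near $\bar x$, either $\{\bar x\}$ or a finite union of half-branches meeting only at $\bar x$. For each half-branch $\Gamma$, there are orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ centered at $\bar x$ in which*
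$$\Gamma=\{(s,\beta(s)):0\le s<s_0\}.\tag{1}$$
*Here $\beta(s)=o(s)$ is semialgebraic and is a convergent power series in $s^{1/m}$. The least such $m$ is the multiplicity of $\Gamma$.*

(ii) *Let $\Omega\subseteq\mathbb R\times\mathbb R^k$ be semialgebraic. For small $s_0>0$, its part over $(0,s_0)$ is homeomorphic to a product $(0,s_0)\times\Omega_*$ by a map preserving the first coordinate.*

(iii) *Let $\mathbb B$ be an open ball. Suppose that a semialgebraic map $Z$, a semialgebraic function $b>0$ and a finite semialgebraic partition are given on $(0,s_0)\times\mathbb B$. After decreasing $s_0$ and passing to some ball inside $\mathbb B$, this set lies in one piece of the partition, $Z$ is analytic on it, and*
$$b(s,X)=s^e\,\hat b(s^{1/k},X).$$
*Here $e\in\mathbb Q$, $k\in\mathbb N$, and $\hat b$ is analytic and positive up to $s=0$.*

*Proof* Parts (i) and (ii) follow from the theorems of Puiseux and Hardt [14]. For (iii), take a nonzero polynomial $\Delta(s,X)$ off whose zero set $Z$ and $b$ are analytic and the partition is locally constant. Multiply $\Delta$ by the leading coefficient, the constant coefficient and the discriminant of a squarefree polynomial equation for $b$, chosen so that all three are nonzero. Write $\Delta=s^a\Delta_1$ with $s\nmid\Delta_1$, and choose $X_0\in\mathbb B$ with $\Delta_1(0,X_0)\ne0$.

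On a complex polydisc about $(0,X_0)$, the roots of the equation are unramified off $s=0$. So for some $k$, the function $b(\sigma^k,X)$ extends holomorphically to $\sigma\ne0$. Both it and its reciprocal are bounded by a power of $1/|\sigma|$. Hence it is a power of $\sigma$ times a nonvanishing holomorphic function. ∎

## 3 Lower Bounds via Cusps

A smooth function can distinguish a cusp from a rescaled copy of it only at high order. The same phenomenon underlies Madden's separating ideals in the theory of piecewise polynomials [11]. The next lemma turns it into an obstruction to error bounds.

**Lemma 3.1** *Let $p<q$ be coprime positive integers. Let $\Psi$ be a smooth embedding of a neighborhood of $0\in\mathbb R^2$ into $\mathbb R^n$, and suppose that $S$ coincides with $\Psi(\{(u,v):v^p=u^q\})$ near $\bar x=\Psi(0)$. If a piecewise $C^k$ residual function with $1\le k\le q$ has order $L$ at $\bar x$, then $L\ge kp/q$. In particular, $L\ge p$ for piecewise smooth residual functions.*

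*Proof* Put $\theta:=q/p$ and $x(s,\lambda):=\Psi(s,\lambda s^\theta)$ for $s>0$ and $\lambda\in[1,2]$. For each piece $f_j$ of $\rho$, Taylor's formula gives, uniformly in $\lambda$,
$$f_j(x(s,\lambda))=\sum_{a+b\theta<k}f_{jab}\,\lambda^bs^{a+b\theta}+O(s^k).$$
In this sum $0\le b<p$, so the exponents $a+b\theta$ are pairwise distinct. Hence either $|f_j(x(s,\lambda))|\le Cs^k$, or $|f_j(x(s,\lambda))|/s^k\to\infty$ uniformly in $\lambda$ as $s\to0$.

For small $s$, the continuous function $\lambda\mapsto\rho(x(s,\lambda))$ therefore takes no value in $(Cs^k,2Cs^k)$. It vanishes at $\lambda=1$, so $\rho(x(s,2))\le Cs^k$.

A point of the plane curve with $|u-s|\le s^\theta$ has $|v|=|u|^\theta=(1+o(1))s^\theta$. Since $\Psi$ is bi-Lipschitz near $0$, it follows that $\operatorname{dist}(x(s,2),S)\ge cs^\theta$. The error bound now forces $\theta L\ge k$. ∎

**Lemma 3.2** *Let $G:\mathbb R^n\to\mathbb R^{n-1}$ be a polynomial mapping with $G(\bar z)=0$. Let $M\in\mathbb R^{n\times(n-1)}$ and $T\in\mathbb R^{n\times n}$ have full column rank, and put*
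$$F(x):=MG(z),\qquad z:=\bar z+T(x-\mathbf e).$$
*Near $\mathbf e$, we have $S=\{x:G(z)=0\}$ and $c\|G(z)\|\le r(x)\le C\|G(z)\|$. If $G$ has degree two, then $M$ and $T$ can be chosen so that all entries of $\mathcal A$ are positive.*

*Proof* The first claim holds because $\min\{x,F(x)\}=F(x)$ near $\mathbf e$. For the second, let $H$ be the symmetric bilinear map of the quadratic part of $G$, and take $z_0$ with $H(z_0,z_0)\ne0$. Choose $M$ with $MH(z_0,z_0)=\mathbf e$. Choose an invertible $T$ whose columns $T_j$ are all close to $z_0$. Then $a_{ijk}=(MH(T_j,T_k))_i>0$. ∎

**Theorem 3.1** *For all $n,d\ge2$, there is a PCP of degree $d$ satisfying (B) at $\mathbf e$ for which every order $L$ of a piecewise smooth residual function at $\mathbf e$ obeys*
$$L\ge(1-1/d)\,d^{n/2}\quad(n\text{ even}),\qquad L\ge d^{(n-1)/2}\quad(n\text{ odd}).$$
*For $d=2$, this gives $L\ge2^{n/2-1}$, and the tensor can be taken entrywise positive, hence $R_0$.*

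*Proof* For $n=2$, take $G(u,v):=v^{d-1}-u^d$. For $n\ge3$, put $a:=\lfloor n/2\rfloor$ and $b:=\lceil n/2\rceil\ge2$. Let $G=0$ be the following $n-1$ equations in $u_1,\dots,u_a,v_1,\dots,v_b$:
$$u_{j+1}=u_j^d\ \ (j<a),\qquad v_{j+1}=v_j^d\ \ (j<b),\qquad u_a^d=v_1v_b^{d-1}.$$
The first $n-2$ equations define a graph over the $(u_1,v_1)$-plane. On it, the last equation reads
$$u_1^{\,d^a}=v_1^{\,(d-1)d^{b-1}+1}.$$
The two exponents are coprime. The smaller one is $(d-1)d^{a-1}+1$ for even $n$, and $d^a$ for odd $n$.

Apply Lemma 3.2 with $\bar z=0$, and then Lemma 3.1. The Jacobian of $G$ has rank $n-1$ at every zero other than the origin, so (B) follows from the implicit function theorem. ∎

Finite smoothness already costs order. For the same QCPs, Lemma 3.1 gives $L\ge\frac12\min\{k,2^{\lfloor n/2\rfloor}\}$ for piecewise $C^k$ residual functions.

For odd $n$, a different surface gains the missing factor $\sqrt d$.

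**Proposition 3.1** *Fix an odd $n\ge3$. As $d\to\infty$, there are PCPs of degree at most $d$ satisfying (B) at $\mathbf e$ for which every order of a piecewise smooth residual function at $\mathbf e$ is at least $(1-o(1))(d/n)^{n/2}$.*

*Proof* Write $n=2\ell+1$. Let $a$ be the largest integer with $h:=a(a+1)\le d/n$, and put $b:=a+1$. We may assume that $a\ge2$. In the variables $z,u_0,\dots,u_{\ell-1},v_0,\dots,v_{\ell-1}$, consider
$$u_{j+1}=u_j^h,\qquad v_{j+1}=v_j^h\quad(0\le j<\ell-1),\qquad z^h=u_0^bv_0^a .$$
These $n-2$ equations have independent gradients at $\mathbf e$. Near $\mathbf e$, they define a smooth surface parametrized by $u_0=u^a$, $v_0=v^b$, $z=uv$, with $(u,v)$ near $(1,1)$.

Let $h\le i,j<ah^\ell$. By the Chinese remainder theorem, some $0\le k<h$ satisfies $k\equiv i\pmod a$ and $k\equiv j\pmod b$. On the surface,
$$u^iv^j=z^k\,u_0^{(i-k)/a}\,v_0^{(j-k)/b}.$$
The last two exponents lie in $[0,h^\ell)$. Expanding them in base $h$ expresses $u^iv^j$ as a monomial of degree at most $n(h-1)\le d$ in the $n$ variables.

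Put $p:=ah^\ell-h-2$. Then
$$(uv)^h\big((v-1)^p-(u-1)^{p+1}\big)$$
is the restriction of a polynomial of degree at most $d$. Take this polynomial as the last component of $G$, and conclude as in Theorem 3.1, with $\bar z=\mathbf e$. Finally, $p\sim(d/n)^{n/2}$. ∎

## 4 Error Bounds via Piecewise Polynomial Residual Functions

In this section, (A) is assumed. We first reduce the construction of a residual function to the task of enclosing a half-branch at each scale, and then carry out this task in three ways.

For a half-branch $\Gamma$ as in (1), let $\mathcal G$ consist of those polynomials among $x_1,\dots,x_n,F_1,\dots,F_n$ that vanish identically on $\Gamma$. After decreasing $s_0$, the others are positive on $\Gamma\setminus\{\bar x\}$. For each $j$, at least one of $x_j,F_j$ belongs to $\mathcal G$.

### 4.1 A First Bound by Multiplicity

**Definition 4.1** Let $i\ge2$ and $k\ge1$ be integers. An *$(i,k)$-fence* for $\Gamma$ is a continuous, semialgebraic, piecewise polynomial function $\psi\ge0$ on $\mathbb R^n$ with two properties for small $s>0$. First, $\psi(s,\beta(s))=0$. Second, the connected component $U_s$ of $\{y:\psi(s,y)<s^k\}$ containing $\beta(s)$ has diameter $O(s^i)$.

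A fence may have many zeros away from $\Gamma$. They are removed in the next proof.

**Lemma 4.1** *Let $N\ge1$. Suppose that every half-branch has, for every $i\ge2$, an $(i,k)$-fence with $k\le iN$. Then there is a piecewise polynomial residual function of order $2N$ at $\bar x$.*

*Proof* If $\bar x$ is isolated, take $\|x-\bar x\|_1$. Otherwise, fix $\Gamma$, and put $\delta:=\|y-\beta(s)\|$ for $s>0$.

For $i\ge2$, take the given fence $\psi$, and let $W:=\{(s,y):0<s<s_0,\ y\in U_s\}$. By Lemma 2.1(ii), for small $s_0$, the set $W$ is a connected component of the open set $\{0<s<s_0,\ \psi<s^k\}$. So $\psi=s^k$ at the boundary points of $W$ with $0<s<s_0$. Define
$$\chi_i:=\psi\ \text{ on }W,\qquad\chi_i:=[s]_+^k\ \text{ elsewhere}.$$
Since also $0\le\chi_i\le[s]_+^k$, this function is continuous for $s<s_0$. It is piecewise polynomial and vanishes on $\Gamma$. For some $C_i>0$,
$$\chi_i\ge s^{iN}\quad\text{whenever }s>0\text{ and }\delta\ge C_is^i.\tag{2}$$

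For each coordinate $l$, let $P_l(s,y_l)$ be an irreducible polynomial with $P_l(s,\beta_l(s))=0$. The root $\beta_l$ is simple. Hence there is an integer $K\ge1$ such that $|\partial P_l/\partial y_l|\ge s^K$ on $\Gamma$ for all $l$ and small $s$. For $\chi_0:=\sum_l|P_l|$ and small $s>0$, Taylor's formula gives
$$\chi_0\ge s^K\delta-C\delta^2\ge\delta^2\quad\text{whenever }\delta<C_{K+1}s^{K+1}.\tag{3}$$
Put $\chi_1:=[\|y\|_1-s]_+$ and $\rho_\Gamma:=\chi_0+\chi_1+\dots+\chi_{K+1}$. This function vanishes on $\Gamma$ near $\bar x$.

Let $x=(s,y)$ be near $\bar x$. If $\|y\|_1\ge2s$, then $\chi_1\ge\|x-\bar x\|/3$. Otherwise $s>0$ and $\delta<C_1s$, where $C_1:=3$. Then either (3) applies, or there is a least $i\in\{2,\dots,K+1\}$ with $\delta\ge C_is^i$. In the latter case $\delta<C_{i-1}s^{i-1}$, and (2) gives
$$\chi_i\ge s^{iN}\ge s^{2(i-1)N}\ge c\,\delta^{2N}.$$
In all cases, $\rho_\Gamma(x)\ge c\operatorname{dist}(x,S)^{2N}$. Take $\rho:=\min_\Gamma\rho_\Gamma$. ∎

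**Lemma 4.2** *A half-branch of multiplicity $m$ has an $(i,im)$-fence for every $i\ge2$.*

*Proof* Let $b_l$ be the sum of the terms of $\beta_l$ with exponent at most $i$. Its conjugates are obtained by multiplying $s^{1/m}$ by the $m$-th roots of unity. The product $R_l(s,y_l):=\prod(y_l-b^*)$ over the distinct conjugates $b^*$ is a real polynomial.

A conjugate $b^*\ne b_l$ differs from $b_l$ in a term with a noninteger exponent, which is therefore less than $i$. Also, $\beta_l-b_l=o(s^i)$. Hence, uniformly for bounded $\tau$,
$$R_l(s,\beta_l(s)+s^i\tau)=s^{k_l}(a_l\tau+o(1)),\qquad a_l\ne0,\quad k_l\le im .$$
Scale $R_l$ so that $a_l=2$, and put
$$\psi:=\sum_l\big([R_l(s,y_l-s^i)]_++[-R_l(s,y_l+s^i)]_+\big).$$
For small $s$, this function vanishes at $y=\beta(s)$, and it is at least $s^{im}$ where $\|y-\beta(s)\|_\infty=2s^i$. ∎

### 4.2 A Nearly Sharp Bound under Condition (B)

If the multiplicity is large, then Bézout's theorem limits the rate at which the Jacobian degenerates, and the original equations form a fence. Bézout's theorem along curves is a standard tool for Łojasiewicz exponents [9, 10].

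**Theorem 4.1** *If (B) holds at $\bar x$, then there is a piecewise polynomial residual function at $\bar x$ of order*
$$2\sqrt{(n-1)(d-1)d^{n-1}}+4 .$$

*Proof* Put $D:=(n-1)(d-1)d^{n-1}$. Fix a half-branch $\Gamma$ and a point $x^*\in\Gamma\setminus\{\bar x\}$ close to $\bar x$. Near $x^*$, the set $S$ is the smooth curve $\Gamma$, and $r\le\sum_{g\in\mathcal G}|g|$.

If $\nabla g(x^*)^{\mathsf T}h=0$ for all $g\in\mathcal G$, then $r(x^*+\tau h)=O(\tau^2)$. By (B), the vector $h$ is then tangent to $\Gamma$, so it is a multiple of $(1,\beta'(s))$. Hence some $n-1$ members of $\mathcal G$ form a mapping $G$ such that $J:=\det(\partial G/\partial y)$ is nonzero at $x^*$. Let $e\ge0$ be the leading exponent of the nonzero series $J(s,\beta(s))$.

The complex Zariski closure of $\Gamma$ is an irreducible component of $\{G=0\}$, so it has degree at most $d^{n-1}$ [15]. By the minimality of $m$, the map $\sigma\mapsto(\sigma^m,\beta(\sigma^m))$ parametrizes one of its branches injectively. Along this branch, $J$ vanishes to order $me$. Since $\deg J\le(n-1)(d-1)$, Bézout's theorem gives
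$$me\le D.\tag{4}$$

Let $i\ge2$ and $j:=\max\{i,\lfloor e\rfloor+1\}$. The least singular value of $\partial G/\partial y$ on $\Gamma$ is at least $cs^e$. So for $\|y-\beta(s)\|=s^j$ and small $s$,
$$\|G(s,y)\|_1\ge cs^{e+j}-Cs^{2j}\ge s^{2j}.$$
Thus $\|G\|_1$ is an $(i,2j)$-fence, and $2j\le i(e+2)$.

By (4), we have $\min\{m,e+2\}\le\sqrt D+2$. Using the better of this fence and that of Lemma 4.2, we can apply Lemma 4.1 with $N=\sqrt D+2$. ∎

Neither residual function of [1] achieves this bound.

*Example 4.1* Let $n\ge3$, and apply Lemma 3.2 with $\bar z=0$ to
$$z_{j+1}=z_j^2\quad(j\le n-2),\qquad z_n^2=z_1z_{n-1}.$$
The resulting QCP satisfies (B). Its solutions near $\mathbf e$ obey $z_n^2=z_1^{2^{n-2}+1}$, and hence $z_1\ge0$. Take the point with $z_1=-s$ and $z_n=0$ that satisfies the first $n-2$ equations. Its distance to $S$ is at least $cs$, while $\|F\|=O(s^{2^{n-2}+1})$. So the natural residual and the violation measure both need order at least $2^{n-2}+1$.

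### 4.3 Relations of Low Degree and Mountain Passes

Without (B), the Jacobian may be degenerate along the whole half-branch, and (4) is not available. We replace it by two lemmas. The first is a dimension count in the manner of Perron [12], and it is the source of the square root. Put
$$\nu:=\Big\lceil2\sqrt{(n+1)(2d-1)^n}\,\Big\rceil,\qquad\mu:=3n\nu .$$

**Lemma 4.3** *Let $f(s,y)$ be a nonzero polynomial of degree at most $2d$ on $\mathbb R\times\mathbb R^{n-1}$. Let $w$ consist of any $n$ of the $2n-2$ coordinates of $(y,\xi)\in\mathbb R^{n-1}\times\mathbb R^{n-1}$. There is a nonzero polynomial $Q(s,w,t)$, of degree at most $\mu$ in $(s,w)$ and at most $\nu$ in $t$, such that*
$$|Q(s,w,t)|\le C|f(s,y)|$$
*on every bounded set of points $(s,y,\xi,t)$ with $f(s,y)\ne0$ and $\xi=t\,\nabla_yf/f$.*

*Proof* The polynomials $P(s,w,t,\tau)$ of degree at most $\mu$ in $(s,w)$, and at most $\nu$ in each of $t$ and $\tau$, form a space of dimension
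$$(\nu+1)^2\,\frac{\mu+n+1}{n+1}\binom{\mu+n}{n}>4(2d-1)^n(\mu+n+1)\binom{\mu+n}{n}.\tag{5}$$
Substitute $\xi=\lambda\nabla_yf$, $t=\lambda f$ and $\tau=f$. The result has degree at most $\mu+\nu$ in $\lambda$. Its degree in $(s,y)$ is at most
$$(2d-1)\mu+4d\nu=:\theta\mu,\qquad\text{where }\ 1\le\theta\le(2d-1)\Big(1+\frac{8}{9n}\Big).$$
In particular, $\theta^n<3(2d-1)^n$. The results thus lie in a space of dimension
$$(\mu+\nu+1)\binom{\theta\mu+n}{n}\le\frac43(\mu+n+1)\,\theta^n\binom{\mu+n}{n},$$
which is smaller than (5). Hence some $P\ne0$ vanishes identically after the substitution.

Since $f\ne0$, we may divide $P$ by a power of $\tau$ and assume that $Q:=P(\cdot,\cdot,\cdot,0)$ is nonzero. Taking $\lambda=t/f$ gives $P(s,w,t,f)=0$ at the points in question. The estimate follows, because $\tau$ divides $P-Q$. ∎

The second lemma is a constrained version of the mountain pass theorem [13]. Given a subspace $V\subseteq\mathbb R^{n-1}$, write $Z=Z'+Z''$ with $Z'\in V$ and $Z''\in V^\perp$. Put
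$$E:=\{Z:\tfrac12\le\|Z'\|\le3,\ \|Z''\|\le1\},\qquad E_0:=\{Z\in E:\|Z'\|=\tfrac12\},$$
$$\omega(Z):=\frac1{(16-\|Z'\|^2)(16-\|Z''\|^2)}.$$
Let $\Lambda$ be the set of pairs $(Z,\xi)$ with $Z\in E$ and
$$\xi+\nabla\log\omega(Z)+\kappa'Z'+\kappa''Z''=0\tag{6}$$
for some $\kappa',\kappa''\ge0$, where $\kappa'=0$ unless $\|Z'\|\in\{\frac12,3\}$, and $\kappa''=0$ unless $\|Z''\|=1$.

The set $\Lambda$ is closed and semialgebraic. On it, $\xi'=-\big(2/(16-\|Z'\|^2)+\kappa'\big)Z'$, and a similar formula holds for $\xi''$. So $\xi$ determines the directions of $Z'$ and $Z''$, and it leaves at most three possibilities for each of their norms. Consequently,
$$\|\xi'\|\ge\tfrac1{16}\ \text{ on }\Lambda,\qquad\{Z:(Z,\xi)\in\Lambda\}\ \text{ is finite for every }\xi.\tag{7}$$

**Lemma 4.4** *Let $f\ge0$ be a $C^1$ function on $\mathbb R^{n-1}$ that is positive on $E_0$. Suppose that a path in $E$, on which $f\le\eta$, joins a zero $Z_0$ of $f$ to $E_0$. Then some $Z\in E$ satisfies $0<f(Z)\le3\eta$ and $(Z,\nabla\log f(Z))\in\Lambda$.*

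*Proof* Put $\Phi:=f\omega$. Let $a$ be the infimum of $\max\Phi$ over all paths in $E$ from $Z_0$ to $E_0$. Then $0<a\le\eta\max_E\omega$. Since $\max_E\omega<3\min_E\omega$, we have $0<f\le3\eta$ on the compact set $K:=\{Z\in E:\Phi(Z)=a\}$.

Suppose that no point of $K$ has the required property. By Gordan's theorem, at each $Z\in K$ there is a vector $h$ such that

- $\nabla\Phi(Z)^{\mathsf T}h<0$;
- $h^{\mathsf T}Z'<0$ if $\|Z'\|\in\{\frac12,3\}$;
- $h^{\mathsf T}Z''<0$ if $\|Z''\|=1$.

Here we use that the active normals are nonzero and orthogonal, hence independent. The same $h$ satisfies these conditions on a neighborhood of $Z$ not containing $Z_0$.

A partition of unity yields a smooth, compactly supported vector field. Its flow fixes $Z_0$, never increases $\Phi$, and strictly decreases $\Phi$ at the points of $K$. It maps each of the sets $\{\|Z'\|\le\frac12\}$, $\{\|Z'\|\le3\}$ and $\{\|Z''\|\le1\}$ into itself.

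The time-one map sends $\{Z\in E:\Phi\le a\}$ into $\{\Phi<a\}$. By compactness, it does the same to $\{Z\in E:\Phi\le a+\varepsilon\}$ for some $\varepsilon>0$. Apply it to a path from $Z_0$ to $E_0$ in the latter set, and stop the image when $\|Z'\|$ first equals $\frac12$. This gives an admissible path with $\max\Phi<a$, a contradiction. ∎

### 4.4 Arbitrary Solution Sets of Dimension at Most One

We now combine the two lemmas. Rescaled around a half-branch, the polynomials of Lemma 4.3 detect displacements in all directions outside a subspace $V$. The original constraints turn out to block the directions in $V$.

**Theorem 4.2** *If (A) holds at $\bar x$, then there is a piecewise polynomial residual function at $\bar x$ of order $20\,n^{3/2}(2d-1)^{n/2}$.*

*Proof* Put $N:=\mu+\nu+1$. For $n,d\ge2$, we have $\nu\le2.7\sqrt n\,(2d-1)^{n/2}$, and so
$$2N\le7n\nu+2\le20\,n^{3/2}(2d-1)^{n/2}.$$
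By Lemma 4.1, it suffices to construct an $(i,iN)$-fence for a given half-branch $\Gamma$ and a given $i\ge2$.

The set $\{x\ge0,\ F(x)\ge0,\ g(x)=0\text{ for all }g\in\mathcal G\}$ contains $\Gamma$ and is contained in $S$. Write it as $\{g_j\le0\text{ for all }j\}$ with $\deg g_j\le d$, and put
$$\phi:=\sum_j[g_j]_+^2 .$$
This function is $C^1$. At each point, its value and gradient agree with those of the polynomial $\phi^I:=\sum_{j\in I}g_j^2$, where $I=\{j:g_j>0\}$.

Apply Lemma 4.3 to every nonzero $\phi^I$ and every choice of $w$. This gives a finite family of polynomials $Q$, which we regard as polynomials in $(s,y,\xi,t)$.

*Step 1: Rescaling.* For a constant $\gamma>0$, put
$$t:=\gamma s^i,\qquad\phi_s(Y):=\phi(s,\beta(s)+tY).$$
By (A), for small $s>0$, the zeros of $\phi$ with $\|y-\beta(s)\|\le s^i$ form finitely many semialgebraic graphs $y=\beta^*(s)$. Each quotient $(\beta^*-\beta)/s^i$ has a limit as $s\to0$. Take $5\gamma$ smaller than $1$ and smaller than the norms of all nonzero limits. Then
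$$\text{the zeros of $\phi_s$ in $\{\|Y\|\le5\}$ tend to $0$ as $s\to0$.}\tag{8}$$

In each $Q$, choose a monomial $y^a\xi^b$ of highest total degree in $(y,\xi)$, with coefficient $q(s,t)\ne0$. By avoiding finitely many values of $\gamma$, we ensure that $q(s,\gamma s^i)\not\equiv0$. The coefficient of $Y^a\xi^b$ in $Q(s,\beta(s)+tY,\xi,t)$ is $t^{|a|}q(s,t)$. This is a nonzero polynomial in $s$ of degree at most $i(\mu+\nu)$. Therefore, coefficientwise,
$$Q(s,\beta(s)+tY,\xi,t)=s^{e_Q}\big(\bar Q(Y,\xi)+o(1)\big),\qquad\bar Q\ne0,\quad e_Q<iN.\tag{9}$$
The polynomial $\bar Q$ involves only the $n$ coordinates chosen for $Q$. Define
$$V:=\{v:\bar Q(Y+v,\xi)\equiv\bar Q(Y,\xi)\text{ for all }Q\}.$$
This is a linear subspace, because a polynomial invariant under $\mathbb Zv$ is invariant under $\mathbb Rv$.

*Step 2: The fence.* Fix $Q$. Let $q_\alpha(s,y)$ be the coefficients of $Q(s,y+tY,\xi,t)$ with respect to $(Y,\xi)$; they are polynomials in $(s,y)$. Let $\bar q_\alpha(X)$ be the corresponding coefficients of $\bar Q(X+Y,\xi)$. By (9), uniformly for bounded $X$,
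$$q_\alpha(s,\beta(s)+tX)=s^{e_Q}(\bar q_\alpha(X)+o(1)).$$
If $\alpha_0$ indexes a monomial of highest degree in $\bar Q$, then $\bar q_{\alpha_0}$ is a nonzero constant. Scale $Q$ so that this constant is $1$.

The functions $H_Q(X):=\sum_\alpha|\bar q_\alpha(X)-\bar q_\alpha(0)|$ have common zero set $V$. Choose $\varepsilon>0$ such that $\operatorname{dist}(X,V)\le\frac1{10}$ whenever $\|X\|\le1$ and $H_Q(X)\le2\varepsilon$ for all $Q$. Put
$$\psi:=\phi+\sum_Q\Big[\sum_\alpha\big|q_\alpha-\bar q_\alpha(0)\,q_{\alpha_0}\big|-\varepsilon q_{\alpha_0}\Big]_+ .$$
At $(s,\beta(s)+tX)$, the expression in brackets equals $s^{e_Q}(H_Q(X)-\varepsilon+o(1))$. So $\psi(s,\beta(s))=0$ for small $s$. Moreover, since $e_Q<iN$, for small $s$ and $\|X\|\le1$,
$$\psi(s,\beta(s)+tX)<s^{iN}\ \Longrightarrow\ \phi_s(X)<s^{iN}\ \text{ and }\ \operatorname{dist}(X,V)\le\tfrac1{10}.\tag{10}$$

We claim that $\psi$ is an $(i,iN)$-fence, and more precisely that $U_s\subseteq\{y:\|y-\beta(s)\|<t\}$ for small $s$. Suppose not. By (10), along a sequence $s\to0$, there are paths in the closed unit ball from $0$ to unit vectors $z_s$. These paths stay within $\frac1{10}$ of $V$, and $\phi_s<s^{iN}$ on them.

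*Step 3: A family of mountain passes.* Pass to a subsequence along which $z_s$ converges, and let $\mathbb B$ be the open ball of radius $\frac1{20}$ about the limit. For small $s$ in the sequence and all $X\in\mathbb B$, we have $\|X-z_s\|\le0.1$. Hence $\|X\|\le1.1$, $\|X''\|\le0.2$ and $\|X'\|\ge0.7$.

Translate the path by $-X$. It then starts where $\|Z'\|\ge0.7$ and ends where $\|Z\|\le0.1$. Throughout, $\|Z'\|\le2.1$ and $\|Z''\|\le0.3$. So an initial part of it joins $-X$ to $E_0$ inside $E$. For $Z\in E_0$, we have $0.2\le\|X+Z\|\le5$, and thus $\phi_s(X+Z)>0$ by (8).

Lemma 4.4, applied to $\phi_s(X+\cdot)$, gives a point $Z$ with
$$0<\phi_s(X+Z)\le3s^{iN},\qquad(Z,\xi)\in\Lambda,\qquad\text{where }\ \xi:=\nabla\log\phi_s(X+Z).\tag{11}$$
The set of $s>0$ such that (11) is solvable for every $X\in\mathbb B$ is semialgebraic and accumulates at $0$. It therefore contains all small $s>0$. Choose a semialgebraic solution $Z(s,X)$, and put
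$$b(s,X):=\phi_s(X+Z(s,X))\,\omega(Z(s,X)).$$

By Lemma 2.1(iii), after shrinking the domain, $Z$ is analytic and $b=s^e\hat b(s^{1/k},X)$. We may also assume that the constraints of $E$ active at $Z$ do not depend on $(s,X)$, and likewise for the index set $I$ at the point $(s,\beta(s)+t(X+Z))$. By (6),
$$\nabla_X\log b=\xi+(D_XZ)^{\mathsf T}\big(\xi+\nabla\log\omega(Z)\big)=\xi-\tfrac{\kappa'}2\nabla_X\|Z'\|^2-\tfrac{\kappa''}2\nabla_X\|Z''\|^2=\xi .$$
The last equality holds because a multiplier can be nonzero only if the corresponding norm is constant.

The function $\bar b:=\hat b(0,\cdot)$ is positive, analytic and semialgebraic. As $s\to0$, we obtain
$$\xi\to\bar\xi(X):=\nabla\log\bar b(X).$$
Being bounded and semialgebraic, $Z(s,X)$ also has a limit $\bar Z(X)$. Since $\Lambda$ is closed, $(\bar Z(X),\bar\xi(X))\in\Lambda$.

*Step 4: A dimension count.* Let $\Sigma\subseteq\mathbb R^{2n-2}$ be the common zero set of the polynomials $\bar Q$ attached to $\phi^I$. Any $n$ coordinates satisfy a nontrivial polynomial relation on $\Sigma$, so $\dim\Sigma\le n-1$. Also, $\Sigma$ is invariant under translations by $V\times\{0\}$.

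The vector $\xi$ in (11) equals $t\nabla_y\phi^I/\phi^I$ at the corresponding point. For fixed $X$, Lemma 4.3 thus gives $Q=O(s^{iN})=o(s^{e_Q})$ there. By (9), it follows that $(X+\bar Z(X),\bar\xi(X))\in\Sigma$.

By the finiteness in (7), the set
$$\Sigma_1:=\{(Y-Z,\xi):(Y,\xi)\in\Sigma,\ (Z,\xi)\in\Lambda\}$$
has dimension at most $n-1$. For each $v\in V$, it contains the image of the map
$$\mathbb B\times\mathbb R\ni(X,\tau)\mapsto(X+\tau v,\ \bar\xi(X)).$$
The domain has dimension $n$, so the derivative of this map has a nontrivial kernel everywhere. This kernel can only be spanned by $(-v,1)$. Hence $D\bar\xi(X)v=0$ on $\mathbb B$, and for small $\tau$,
$$\bar b(X+\tau v)=\bar b(X)\exp\big(\tau\,\bar\xi(X)^{\mathsf T}v\big).$$
Since $\bar b$ is semialgebraic, this forces $\bar\xi(X)^{\mathsf T}v=0$. Thus $\bar\xi(X)$ is orthogonal to $V$, contradicting the inequality in (7). The claim of Step 2 follows, and with it the theorem. ∎

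Complementarity was used only to obtain the polynomials $g_j$. So Theorem 4.2 holds for every system of polynomial equations and inequalities of degree at most $d$ whose solution set has dimension at most one near $\bar x$.

To summarize, consider the infimum of the orders of all piecewise smooth residual functions at $\bar x$. Let $L_{\rm A}(n,d)$ and $L_{\rm B}(n,d)$ be its suprema over all PCPs of degree at most $d$ in $n$ variables and all solutions satisfying (A) and (B), respectively. Theorems 3.1, 4.1 and 4.2 and Proposition 3.1 give the following result.

**Corollary 4.1** *For QCPs in $n\ge2$ variables,*
$$2^{n/2-1}\le L_{\rm B}(n,2)\le\sqrt{2n}\;2^{n/2}+4,\qquad 2^{n/2-1}\le L_{\rm A}(n,2)\le20\,n^{3/2}3^{n/2}.$$
*For every $n\ge2$, there are $c_n,C_n>0$ such that*
$$c_n\,d^{n/2}\le L_{\rm B}(n,d)\le L_{\rm A}(n,d)\le C_n\,d^{n/2}\quad\text{for all }d\ge2 .$$
*The same bounds hold if only piecewise polynomial residual functions are admitted.*

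## 5 Conclusions

Exponential orders, as in the error bounds of [1], are forced by the geometry of the solution sets of QCPs. No smooth reformulation in the original variables, and no piecewise smooth residual function, avoids them, even for positive tensors. For solution sets of dimension at most one, redesigning the residual function nevertheless improves the worst case by an exponential factor. The usual residual functions can need order above $2^{n-2}$, whereas $O(n^{3/2}3^{n/2})$ can always be attained. Under (B), the optimal base is exactly $\sqrt2$.

Three questions remain open. First, our upper bounds do not cover solution sets of dimension two or more, and we do not know whether order $O(d^{n/2})$ is attainable there for fixed $n$. Second, for QCPs under (A) alone, the optimal base is only located between $\sqrt2$ and $\sqrt3$. Third, the residual functions of Section 4 depend on the branches of the solution set, and we have not bounded the cost of constructing or evaluating them.
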